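# Deterministic Parallel Matroid Intersection in $\tilde O(n^{4/5})$ Rounds of Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blikstad [ICALP'22] showed that the intersection problem for two matroids on $n$ elements can be solved deterministically in $O(n^{7/8})$ rounds of polynomially many independence-queries. Blikstad-Tu [SOSA'25] lowered the exponent to $5/6$, which to our knowledge is the best deterministic bound so far.

We give a deterministic algorithm that uses $O(n^{4/5}\log^{1/5} n)$ rounds of polynomially many independence-queries. It also solves the weighted problem for integer weights of absolute value at most $W$, with an additional factor of $O(\log(nW))$. The main step is to show that a maximum-weight basis can be repaired after a batch of $b$ weight changes, of the kind an auction makes, in $O(\sqrt{b\log n})$ rounds. This holds whatever the rank of the matroid. Our improvement concerns deterministic algorithms in the independence-oracle model.

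**Keywords and phrases** Matroid Intersection, Parallel Algorithms, Adaptive Complexity

## 1 Introduction

**Matroid intersection.** The input consists of two matroids $\mathcal M_1=(V,\mathcal I_1)$ and $\mathcal M_2=(V,\mathcal I_2)$ with $|V|=n$. The task is to find a set in $\mathcal I_1\cap\mathcal I_2$ of maximum size, and we call this size $r$. In the *weighted* problem, the set should instead have maximum total weight. Bipartite matching and spanning tree packing are familiar special cases.

**Oracle access.** An *independence-query* reveals whether a given set is independent in a given matroid. A *rank-query* reveals the rank of the set. All algorithms in this paper use only the former, weaker, type.

**Parallel matroid intersection.** A parallel algorithm submits its queries in *rounds*, and sees the answers to a round before it chooses the next one. We allow $\mathrm{poly}(n)$ queries per round and wish to minimize the number of rounds.

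**Previous work.** Edmonds' augmenting-path method [4] needs one round per path, and hence at most $r+1$ rounds. Blikstad [1] broke the linear barrier, with deterministic algorithms using $O(n^{3/4})$ rounds of rank-queries or $O(n^{7/8})$ rounds of independence-queries.

The work closest to ours is by Blikstad-Tu [2], who batched the auction algorithm of Fujishige-Zhang [6] and Shigeno-Iwata [13]. They obtain, deterministically, $O(n^{1/3}r^{1/3})$ rounds of rank-queries or $O(n^{1/3}r^{1/2}\log(n/r))$ rounds of independence-queries. In the worst case these are $O(n^{2/3})$ and $O(n^{5/6})$. Their bounds extend to integer weights with a logarithmic overhead. More recent auction algorithms [8, 14] aim at a small total number of queries for approximate solutions.

The independence-query algorithm of [2] repeatedly calls the basis algorithm of Karp-Upfal-Wigderson [9], which takes $O(\sqrt n)$ rounds. Substituting any $\tilde O(n^\alpha)$-round basis algorithm gives $\tilde O(n^{(2+\alpha)/3})$ rounds for matroid intersection. Khanna-Putterman-Song achieved $\alpha=7/15$ [10] and then $\alpha=3/7$ [11], giving exponents $37/45$ and $17/21$. We also recall a later announcement of $\alpha=1/3$ by the same authors, which would give $7/9$. These basis algorithms are randomized, and we know of no deterministic one with $\alpha<1/2$.

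As for lower bounds, $\tilde\Omega(n^{1/3})$ rounds are necessary with either oracle, even for randomized algorithms [3, 9].

**Our results.** We improve the deterministic exponent from $5/6$ to $4/5$. Throughout we assume $n\ge2$ and $r\ge1$; a single round detects the case $r=0$.

▶ **Theorem 1** (Matroid intersection). *There is a deterministic parallel algorithm that finds a largest common independent set of two matroids in*
$$O\big((nr)^{2/5}\log^{1/5}n\big)\le O\big(n^{4/5}\log^{1/5}n\big)$$
*rounds of polynomially many independence-queries. It does not need to know $r$.*

▶ **Theorem 2** (Weighted matroid intersection). *For integer weights of absolute value at most $W\ge1$, there is a deterministic parallel algorithm that finds a maximum-weight common independent set in $O\big((nr)^{2/5}\log^{1/5}n\cdot\log(2rW)\big)$ rounds of polynomially many independence-queries.*

▶ **Remark 3.** Up to logarithms, both theorems improve the independence-query bounds of [2] by the factor $(r^3/n^2)^{1/30}$. The gain is therefore polynomial whenever $r\ge n^{2/3+\delta}$ for a constant $\delta>0$. This is essentially the whole range in which [2] beats finding augmenting paths one at a time. We do not improve the rank-query bound of [2], and we claim no improvement over randomized algorithms.

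### 1.1 Technical Overview

**The auction.** The algorithm of [2] keeps one weight function and one maximum-weight basis for each matroid. In each iteration it changes the weights of elements on which the two bases disagree, and recomputes the bases. After $O(nr/\Delta^2)$ iterations the bases differ in $O(\Delta)$ elements, and $O(\Delta)$ augmenting paths finish the job. Each recomputation costs $\tilde O(\sqrt r)$ rounds.

**Repairing a basis.** We change exactly $\Delta$ weights per iteration and pay only $\tilde O(\sqrt\Delta)$ rounds for it. There are two kinds of change.

- In $\mathcal M_1$, some basis elements lose weight. All other basis elements stay in the basis. After contracting them, we are left with a problem of *rank* at most $\Delta$.
- In $\mathcal M_2$, some non-basis elements gain weight. No other element can enter the basis. After deleting the others, we are left with a problem of *nullity* at most $\Delta$, whose rank can still be $\Omega(n)$.

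These containments appear in the correctness proof of [2, Claim 3.1], but are not used there to save rounds. The first case is handled by the known rank-sensitive form of the algorithm of [9]. The second case is dual to the first. However, an independence-query to the dual matroid asks whether a set is spanning, and that is itself a basis problem. We therefore give a direct nullity-sensitive algorithm, in which the *size* and the *number* of the groups tested in [9] exchange roles.

Our contribution is this algorithm and the resulting repair procedure (Section 3). The auction, the augmentation step and the weight scaling in Sections 4 and 5 follow earlier work, and we prove them in the form we need. The total cost is $\tilde O(nr/\Delta^{3/2}+\Delta)$ rounds, and we choose $\Delta\approx(nr)^{2/5}$.

## 2 Preliminaries

We write $L=\log_2 n$, and $w(A)=\sum_{e\in A}w(e)$ for a weight function $w$. We abbreviate $A\cup\{e\}$ and $A\setminus\{e\}$ by $A+e$ and $A-e$.

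**Matroids.** The rank function is denoted by $\mathrm{rk}$. A set $A$ *spans* $e$ if $\mathrm{rk}(A+e)=\mathrm{rk}(A)$. A *basis of* $A$ is a maximal independent subset of $A$, and a *basis* is a basis of $V$. The *nullity* of $A$ is $|A|-\mathrm{rk}(A)$. The *$k$-truncation* of a matroid keeps the independent sets of size at most $k$; a query to it costs at most one query to the original matroid.

For a basis $B$, we call $(e,f)$ an *exchange pair* if $e\in B$, $f\notin B$ and $B-e+f$ is a basis. An element $f\notin B$ is spanned by the elements $e$ for which $(e,f)$ is an exchange pair. A basis is *$w$-maximum* if no basis has larger $w$-weight.

The following two facts are standard; see [12, Chapters 39–41].

▶ **Fact 4** (Maximum-weight bases). *Let $w:V\to\mathbb R$.*

*(a) A basis is $w$-maximum if and only if $w(e)\ge w(f)$ for each of its exchange pairs $(e,f)$.*

*(b) Let $v_1,\dots,v_n$ list $V$ by non-increasing weight, and put $V_j=\{v_1,\dots,v_j\}$. The greedy basis $G=\{v_j:\mathrm{rk}(V_j)>\mathrm{rk}(V_{j-1})\}$ is $w$-maximum, and $G\cap V_j$ spans $V_j$ for every $j$.*

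*(c) If $B$ is $w$-maximum, then every $f\in V$ is spanned by $\{e\in B: w(e)\ge w(f)\}$.*

*(d) The $w$-maximum bases are the bases of a matroid on $V$.*

▶ **Fact 5** (Triangular exchange; see [12, Theorem 39.13]). *Let $(e_1,f_1),\dots,(e_m,f_m)$ be disjoint exchange pairs of a basis $B$. Suppose that $(e_i,f_j)$ is not an exchange pair whenever $i<j$. Then $(B\setminus\{e_1,\dots,e_m\})\cup\{f_1,\dots,f_m\}$ is a basis.*

## 3 Warm-up: Repairing a Basis of One Matroid

### 3.1 Small Rank or Small Nullity

Part (i) of the next lemma is a rank-sensitive version of the algorithm of [9]; compare [2, Lemma 2.2]. Part (ii) is its nullity-sensitive counterpart.

▶ **Lemma 6.** *Let $A\subseteq V$ and an integer $b\ge1$ be given. A basis of $A$ can be found deterministically in $O(\sqrt{bL})$ rounds of at most $n$ independence-queries each, provided that one of the following holds:*

*(i) we are given an independent set $I_0\subseteq A$ with $\mathrm{rk}(A)-|I_0|\le b$;*

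*(ii) the nullity of $A$ is at most $b$.*

**Proof.** We maintain disjoint sets $I,F\subseteq A$ such that $I$ is independent and $\mathrm{rk}(I\cup F)=\mathrm{rk}(A)$. Once $F$ is empty, $I$ is a basis of $A$.

The basic operation, due to [9], is a one-round *test* of disjoint nonempty groups $G_1,\dots,G_g\subseteq F$. Order each group arbitrarily, and query $I\cup P$ for every nonempty prefix $P$ of every group. There are two outcomes.

- If $I\cup G_j$ is independent for some $j$, the test *accepts*. We move one such group from $F$ to $I$.
- Otherwise the test *rejects*. For each $j$, let $P_j$ be the shortest prefix of $G_j$ for which $I\cup P_j$ is dependent, and let $z_j$ be its last element. We delete $z_1,\dots,z_g$ from $F$.

In the second case, $z_j$ is spanned by $I\cup(P_j-z_j)$, and this set contains no deleted element. So both outcomes preserve the invariant. Note also that testing one singleton at a time empties $F$ in $|F|$ rounds.

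*Case (i).* Start with $I=I_0$ and $F=A\setminus I_0$.

If $b\le L$, repeatedly query $I+e$ for all $e\in F$ and move one element that preserves independence from $F$ to $I$. Stop when there is none. This takes at most $b+1\le2\sqrt{bL}$ rounds.

If $b>L$, let $s=\lceil\sqrt{b/L}\rceil\le2\sqrt{b/L}$. While $|F|\ge s$, test $\lfloor|F|/s\rfloor$ groups of **size** $s$. An accepting test increases $|I|$ by $s$, so at most $b/s$ tests accept. A rejecting test deletes at least $|F|/(2s)$ elements, so at most $2s\ln n+1$ tests reject. Fewer than $s$ singleton tests then finish. The total is $O(b/s+sL)=O(\sqrt{bL})$.

*Case (ii).* Start with $I=\emptyset$ and $F=A$. Since $|I\cup F|\ge\mathrm{rk}(A)$ at all times, at most $b$ elements are ever deleted.

If $b\le L$, repeatedly test the single group $F$. At most $b$ tests reject, and an accepting test empties $F$. This takes at most $b+1\le2\sqrt{bL}$ rounds.

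If $b>L$, let $g=\lceil\sqrt{b/L}\rceil$. While $|F|\ge g$, test a fixed **number** $g$ of groups, each of size $\lfloor|F|/g\rfloor$. A rejecting test deletes $g$ elements, so at most $b/g$ tests reject. An accepting test removes at least $|F|/(2g)$ elements from $F$, so at most $2g\ln n+1$ tests accept. Fewer than $g$ singleton tests then finish. The total is $O(b/g+gL)=O(\sqrt{bL})$. ◀

▶ **Remark 7.** If the matroid has rank at most $k$, where $k\ge1$, a $w$-maximum basis can be computed from scratch in $O(\sqrt{kL})$ rounds. Apply Lemma 6(i) with $I_0=\emptyset$ to all the prefixes $V_j$ of Fact 4(b) in parallel, as in [2].

### 3.2 Changing Few Weights

▶ **Lemma 8** (Repair). *Let $B$ be a given $w$-maximum basis. Suppose that $w'$ agrees with $w$ outside a set $X$ with $|X|\le b$, where $b\ge1$. In each of the following cases, a $w'$-maximum basis $B'$ with the stated property can be found deterministically in $O(\sqrt{bL})$ rounds of $O(n^2)$ independence-queries each.*

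*(a) If $X\subseteq B$ and $w'\le w$, then $B'\supseteq B\setminus X$.*

*(b) If $X\cap B=\emptyset$ and $w'\ge w$, then $B'\subseteq B\cup X$.*

**Proof.** In both cases, list $V$ as $v_1,\dots,v_n$ by non-increasing $w'$, breaking ties in favour of $K:=B\setminus X$. Let $B'$ be the greedy basis for this order. It is $w'$-maximum by Fact 4(b). We prove the containment first and then show how to compute $B'$.

*(a)* Let $e\in K$, and let $f$ precede $e$. Either $f\in K-e$, or $w(f)\ge w'(f)>w'(e)=w(e)$. In the second case $B-e$ spans $f$ by Fact 4(c), and in the first case this is trivial. So $B-e$ spans all predecessors of $e$. It does not span $e$, and hence $e\in B'$. Thus $K\subseteq B'$.

Next we claim that an element $v_j\notin K$ belongs to $B'$ if and only if
$$\mathrm{rk}(K\cup V_j)>\mathrm{rk}(K\cup V_{j-1}).$$
If $v_j\notin B'$, then $V_{j-1}$ already spans $v_j$. If $v_j\in B'$, then $K\cup V_{j-1}$ is spanned by $K\cup(B'\cap V_{j-1})\subseteq B'-v_j$, and so it does not span $v_j$. This proves the claim.

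Finally, $\mathrm{rk}(K\cup V_j)-|K|\le|B|-|K|\le b$. So Lemma 6(i) with $I_0=K$ computes all these ranks in parallel.

*(b)* Here $K=B$. By Fact 4(c), an element $f\notin B\cup X$ is spanned by $\{e\in B:w(e)\ge w(f)\}$. Neither $f$ nor any element of this set has changed weight, so the whole set precedes $f$. Hence $f\notin B'$, and $B'\subseteq B\cup X$.

Since $B'\cap V_j$ spans $V_j$, it follows that
$$\mathrm{rk}(V_j)=\mathrm{rk}\big(V_j\cap(B\cup X)\big).$$
The set on the right becomes independent when $X$ is removed, so its nullity is at most $b$. Lemma 6(ii) computes all these ranks in parallel, and they determine $B'$. ◀

## 4 Finding a *Maximum* Common Independent Set

As in [2], we try all sizes $k$ of the answer in parallel, and look for a common basis of the two $k$-truncations. Until Section 4.3 we therefore assume that both matroids have rank exactly $k\ge1$.

▶ **Definition 9** (State). A *state* is a tuple $(S_1,S_2,w_1,w_2)$, where $w_i:V\to\mathbb Z$ and $S_i$ is a $w_i$-maximum basis of $\mathcal M_i$ for $i=1,2$. Its *excess* is $|S_1\setminus S_2|$, which equals $|S_2\setminus S_1|$.

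The set $S_1\cap S_2$ is always a common independent set, and a state of excess zero gives a common basis. The first stage makes the excess small, and the second stage removes what is left.

### 4.1 First Stage: The Auction

Algorithm 1 is the auction of [2] with two changes. Every batch has exactly $\Delta$ elements, and the bases are repaired rather than recomputed.

---

**Algorithm 1** $\mathtt{Auction}(\Delta,H)$, applied to a state $(S_1,S_2,w_1,w_2)$, for integers $\Delta,H\ge1$.

1. Set $p(e)\leftarrow0$ for all $e\in V$.
2. **While** at least $\Delta$ elements $e\in S_1\setminus S_2$ have $p(e)<2H$:
   1. Let $X$ consist of exactly $\Delta$ of these elements.
   2. Let $X_1=\{e\in X:p(e)\text{ is odd}\}$ and $X_2=X\setminus X_1$.
   3. Decrease $w_1$ by 1 on $X_1$, increase $w_2$ by 1 on $X_2$, and increase $p$ by 1 on $X$.
   4. Repair $S_1$ by Lemma 8(a) with $X_1$, and repair $S_2$ by Lemma 8(b) with $X_2$.

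---

▶ **Lemma 10.** *Algorithm 1 takes $O(nH\sqrt{L/\Delta})$ rounds and returns a state. On each element, $w_1+w_2$ increases by $0$ or $1$ in total. If initially some common basis $Z$ satisfies*
$$w_1(S_1)+w_2(S_2)\le w_1(Z)+w_2(Z)+\Gamma,\tag{1}$$
*then the final excess is at most $\Delta-1+(\Gamma+k)/H$.*

**Proof.** *Rounds.* Since $X_1\subseteq S_1$ and $X_2\cap S_2=\emptyset$, Lemma 8 applies, and each iteration produces a state in $O(\sqrt{\Delta L})$ rounds. Each iteration increases $p(V)$ by $\Delta$, and $p(V)\le2nH$. So there are at most $2nH/\Delta$ iterations, which gives the bound on the rounds.

*Weights.* In total, $w_1(e)$ decreases by $\alpha(e):=\lfloor p(e)/2\rfloor$ and $w_2(e)$ increases by $\beta(e):=\lceil p(e)/2\rceil$. Clearly $\beta(e)-\alpha(e)\in\{0,1\}$.

*Excess.* We first check that no element ever enters $S_2\setminus S_1$. An element can do so only by entering $S_2$ or by leaving $S_1$. By Lemma 8, an element that enters $S_2$ belongs to $X_2\subseteq S_1\setminus X_1$, so it stays in $S_1$. An element that leaves $S_1$ belongs to $X_1$, which is disjoint from $S_2\cup X_2$, so it stays outside $S_2$.

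Now write $(S_1,S_2,w_1,w_2)$ for the initial state and $(S_1',S_2',w_1',w_2')$ for the final one. By the above, the elements of $S_2'\setminus S_1'$ were never in a batch, so $\beta$ vanishes on them. Therefore
$$\beta(S_2')=\beta(S_1'\cap S_2')\le\alpha(S_1'\cap S_2')+k.\tag{2}$$
Maximality of the two states gives $w_i'(S_i')\ge w_i'(Z)$ and $w_i(S_i')\le w_i(S_i)$. Together with (1) and $\beta\ge\alpha$, this yields
$$
\begin{aligned}
0&\le w_1'(S_1')+w_2'(S_2')-w_1'(Z)-w_2'(Z)\\
&=\big[w_1(S_1')+w_2(S_2')-w_1(Z)-w_2(Z)\big]-\alpha(S_1')+\beta(S_2')-(\beta-\alpha)(Z)\\
&\le\Gamma-\alpha(S_1')+\beta(S_2').
\end{aligned}
$$
By (2), we get $\alpha(S_1'\setminus S_2')\le\Gamma+k$. Hence at most $(\Gamma+k)/H$ elements of $S_1'\setminus S_2'$ have $p(e)=2H$. Since the loop has ended, at most $\Delta-1$ of them have $p(e)<2H$. ◀

### 4.2 Second Stage: Removing the Remaining Excess

The next lemma is the classical weight-splitting augmentation of Frank [5], in the two-basis form used in [6, 13].

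▶ **Lemma 11.** *Given a state of positive excess, one round of $O(n^2)$ independence-queries suffices to do one of the following:*

- *conclude that there is no common basis; or*
- *find a state with the same $w_1+w_2$ whose excess is smaller by one.*

**Proof.** Query all potential exchange pairs of $S_1$ and $S_2$. Build a directed graph on $V$ with two types of arcs.

1. For each exchange pair $(e,f)$ of $S_1$, add an arc $e\to f$ of length $w_1(e)-w_1(f)$.
2. For each exchange pair $(e,f)$ of $S_2$, add an arc $f\to e$ of length $w_2(e)-w_2(f)$.

All lengths are nonnegative by Fact 4(a). Call the elements of $S_1\setminus S_2$ *sources* and those of $S_2\setminus S_1$ *sinks*. Let $R$ be the set of elements reachable from a source.

Suppose first that $R$ contains no sink. No arc leaves $R$, so $S_1\setminus R$ spans $V\setminus R$ in $\mathcal M_1$, and $S_2\cap R$ spans $R$ in $\mathcal M_2$. Every common independent set thus has size at most $|S_1\setminus R|+|S_2\cap R|$. The two sets in this sum are disjoint subsets of $S_1\cap S_2$, so the sum is less than $k$. There is then no common basis.

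Otherwise, let $D$ be the distance from the sources to the nearest sink. Let $d(v)$ be the minimum of $D$ and the distance from the sources to $v$. Replace $(w_1,w_2)$ by $(w_1+d,\,w_2-d)$. The length $\ell$ of an arc $x\to y$ of either type becomes $\ell+d(x)-d(y)$, which is nonnegative. By Fact 4(a), we still have a state. Moreover, all arcs of a shortest source-to-sink path now have length zero.

Among all source-to-sink paths of length zero, choose one with the fewest arcs. Perform in $S_i$ the exchanges given by its arcs of type $i$. To see that this gives a state, consider the matroid of $w_i$-maximum bases from Fact 4(d). The exchange pairs of $S_i$ in that matroid correspond exactly to the zero-length arcs of type $i$. The type-$i$ arcs of the path are vertex-disjoint. No zero-length arc leads from the tail of one of them to the head of a later one, as that would shorten the path. So Fact 5 applies, with the arcs in path order for $i=1$ and in reverse order for $i=2$. The new $S_i$ is therefore a $w_i$-maximum basis.

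Each arc of the path changes the vector $\mathbf 1_{S_1}-\mathbf 1_{S_2}$ by $-1$ at its tail and by $+1$ at its head. These changes cancel except at the source and the sink. Hence the excess drops by one. ◀

### 4.3 Combining the Stages

We balance the two stages by setting
$$\Delta_k=\big\lceil(nk)^{2/5}L^{1/5}\big\rceil,\qquad H_k=\lceil k/\Delta_k\rceil .$$
A *phase* runs $\mathtt{Auction}(\Delta_k,H_k)$ and then applies Lemma 11 at most $5\Delta_k$ times. It *succeeds* if it reaches excess zero, and *fails* otherwise.

▶ **Lemma 15** (Cost of a phase)**.** *A phase takes $O(\Delta_k)$ rounds, and increases $w_1+w_2$ by $0$ or $1$ on each element. It succeeds if some common basis satisfies (1) with $\Gamma\le3k$ at its start.*

**Proof.** If $\Delta_k>k$, the auction makes no iteration. Otherwise $H_k\le2k/\Delta_k$, and by Lemma 10 the auction takes
$$O\big(nk\sqrt L/\Delta_k^{3/2}\big)=O(\Delta_k)$$
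rounds, because $\Delta_k^{5/2}\ge nk\sqrt L$. The second stage takes at most $5\Delta_k$ rounds and does not change $w_1+w_2$.

Under the stated condition, the auction leaves an excess of at most $\Delta_k+4k/H_k\le5\Delta_k$. Since a common basis exists, every application of Lemma 11 reduces the excess. ◀

**Proof of Theorem 1.** For each $k=1,\dots,n$ in parallel, perform the following *run* on the two $k$-truncations. Set $w_1=w_2=0$ and compute bases $S_1,S_2$ by Remark 7. If either has fewer than $k$ elements, the run fails. Otherwise execute one phase.

The initial bases cost $O(\sqrt{kL})$ rounds. This is $O(\Delta_k)$, because $k,L\le n$. So run $k$ ends within $O(\Delta_k)$ rounds.

If $k\le r$, the truncations have a common basis, and it satisfies (1) with $\Gamma=0$. The run then succeeds and returns a common independent set of size $k$. If $k>r$, the run cannot succeed.

We stop as soon as some run $k$ has succeeded and either $k=n$ or run $k+1$ has failed. Then $k=r$, and we return the set found by that run. This happens within $O(\Delta_{r+1})=O((nr)^{2/5}L^{1/5})$ rounds. Each round has $O(n^3)$ queries over all runs. ◀

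**Approximation algorithm.** The first stage alone gives an additive approximation. For comparison, the independence-query auction of [2] needs $\tilde O(\sqrt n/\varepsilon^2)$ rounds for the same error.

▶ **Corollary 16.** *For $0<\varepsilon\le1$, a common independent set of size at least $r-\varepsilon n$ can be found deterministically in $O(\sqrt{n\log n}/\varepsilon^{3/2})$ rounds of polynomially many independence-queries.*

**Proof.** In each run above, replace the phase by $\mathtt{Auction}(\lceil\varepsilon n/2\rceil,\lceil2/\varepsilon\rceil)$. Return the largest of the resulting sets $S_1\cap S_2$. Lemma 10 gives the bound on the rounds. For $k=r$ and $\Gamma=0$, it also bounds the final excess by $\varepsilon n/2+\varepsilon r/2\le\varepsilon n$. ◀

## 5 Finding a *Maximum-Weight* Common Independent Set

We use bit scaling in the style of Gabow-Tarjan [7], as was done for matroid intersection in [2, 6, 13]. Each bit costs one phase.

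**Proof of Theorem 2.** Let $u:V\to\mathbb Z$ be the given weights. For each $k\le r$, we find a common basis of the $k$-truncations of maximum $u$-weight. The best of these sets and the empty set is an optimal solution.

Fix $k$ and put $U(e)=(k+1)(u(e)+W)$. On sets of size $k$, the weights $U$ and $u$ have the same maximizers. Let $m$ be the least integer with $2^m>2(k+1)W$, and define $U_j=\lfloor U/2^{m-j}\rfloor$ for $0\le j\le m$. Then $U_0=0$ and $U_m=U$, and $U_j-2U_{j-1}$ takes values in $\{0,1\}$.

For $j=0,\dots,m$ in turn, we compute a state $(Z,Z,w_1,w_2)$ of excess zero such that
$$U_j\le w_1+w_2\le U_j+1.\tag{3}$$
For $j=0$, run $k$ from the proof of Theorem 1 produces such a state.

Suppose that we have such a state for $j-1$. Define
$$\bar w_1=2w_1,\qquad\bar w_2=U_j-2w_1.$$
The basis $Z$ is $\bar w_1$-maximum in $\mathcal M_1$. By (3) for $j-1$, the function $\bar w_2-2w_2=U_j-2(w_1+w_2)$ takes values in $[-2,1]$. So every basis $B$ of $\mathcal M_2$ satisfies
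$$\bar w_2(B)\le2w_2(B)+k\le2w_2(Z)+k\le\bar w_2(Z)+3k.$$

Compute a $\bar w_2$-maximum basis $S_2$ of $\mathcal M_2$ by Remark 7. The state $(Z,S_2,\bar w_1,\bar w_2)$ then satisfies (1) with $\Gamma=3k$, so a phase started from it succeeds. Since $\bar w_1+\bar w_2=U_j$, the resulting state satisfies (3) for $j$.

For $j=m$, every common basis $Y$ satisfies
$$U(Y)\le(w_1+w_2)(Y)\le(w_1+w_2)(Z)\le U(Z)+k.$$
Both $U(Y)$ and $U(Z)$ are multiples of $k+1$, so $U(Y)\le U(Z)$. Thus $Z$ is optimal among the common independent sets of size $k$.

This computation takes $O((m+1)\Delta_k)=O(\Delta_k\log(2kW))$ rounds, and we perform it for all $k$ in parallel. The phases for $j=0$ determine $r$ as in Theorem 1. We stop once $r$ is known and the computations for all $k\le r$ have finished. ◀
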